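# One Noise Law, Many Groups: How Far Multi-Group Mean Estimation Improves When the Arms Share a Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active multi-group mean estimation with $G$ arms and budget $T$ when all arms are shifted and rescaled copies of one unknown noise law. For hypercontractive arms of arbitrary shapes with $2<k<4$ moments, Pandey and Kumar obtain regret $\tilde O(T^{-(2-2/k)})$. When the shape is shared, we show that a finite variance and a known lower bound on one standardized interquantile range give the Gaussian rate $\tilde O(T^{-3/2})$, with no dependence on the smallest variance.

Our main result determines how much further one can go for symmetric unimodal noise whose standardized density obeys a known bound, when $T$ is large and $T\ge G\log^7T$. If the density is known, a Hellinger modulus gives the optimal regret up to logarithms. For fixed $G$, this regret ranges from $T^{-3/2}$ down to $T^{-2}$. In the worst case over densities, not knowing the density multiplies the regret by
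$$\tilde\Theta\big(\max\{1,\;T^{1/6}/\sqrt G\}\big).$$
The shape can therefore be learned at logarithmic cost exactly when there are about $T^{1/3}$ groups or more. The policy attaining this bound uses three rounds, though it is not computationally efficient. The lower bound covers fully sequential policies.

## 1 INTRODUCTION

In multi-group mean estimation, a learner divides $T$ samples among $G$ distributions so as to minimize the largest of the ratios $\sigma_i^2/N_i$, where $\sigma_i^2$ is the variance of group $i$ and $N_i$ is its sample size. The ideal sample sizes are proportional to the unknown variances. Antos et al. [2008], Carpentier et al. [2011] and Aznag et al. [2023] obtained regret $\tilde O(T^{-3/2})$ for light-tailed rewards. Aznag et al. [2026] proved a general local lower bound for arms chosen separately from a known class, and showed that it is nearly tight for smooth classes in broad regimes.

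Pandey and Kumar, cited below as [PK], extended the theory to heavy tails. Their guarantee deteriorates as the smallest standard deviation $\sigma_{\min}$ shrinks, unless the rewards are hypercontractive. Its rate in $T$ also slows when fewer than four moments exist. They prove that dependence on $\sigma_{\min}$ is necessary by turning any good policy into a variance test. That reduction compares an arm having rare large values with a reference arm of a *different shape*.

The usual model of heteroscedastic data, $X=\mu_i+\sigma_iZ$ with a single noise law for $Z$, has no such reference arm. The allocation depends only on ratios of variances, and in this model any measure of scale determines those ratios. Variance estimation then stops being the obstacle. We ask what replaces it.

For a fixed shape with finite Fisher information, Stein [1956] observed that ignorance of the shape should cost nothing to first order in a two-sample problem. See Bickel [1982] and Park [1990] for the resulting theory, which is not uniform over shapes and does not address rates faster than the square-root rate.

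The closest finite-sample work is that of Compton and Valiant [2025] on one-sample location estimation. They show that the two-point testing rate is nearly attainable for a known unimodal shape, but not for an unknown symmetric unimodal one. We borrow their idea of using random step densities as hard instances. For the allocation problem we find the exact polynomial loss, and show that enough groups remove it.

Our contributions are as follows.

1. **A shared shape removes the cost of heavy tails.** Under a quantile condition that every hypercontractive shape satisfies, three rounds give the Gaussian regret rate (Theorem 1).
2. **A benchmark for each shape.** For every symmetric unimodal shape with bounded density, smooth or not, we determine the best regret of a policy that knows the shape, up to logarithms (Theorems 2 and 3).
3. **The price of an unknown shape.** Over that class, the best worst-case ratio to the benchmark is $\Lambda:=\max\{1,T^{1/6}/\sqrt G\}$, up to logarithms (Theorems 2 and 4, Corollary 1).

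The last two results assume that $T$ is large and $T\ge G\log^7T$.

| Arms | Upper bound | Lower bound |
|---|---|---|
| Different shapes, hypercontractive, $2<k<4$ | $n^{-(1-2/k)}$ [PK, Th. 8] | $n^{-(1-2/k)}$ (Remark 1) |
| One unknown spread shape | $n^{-1/2}$ (Th. 1) | $n^{-1/2}$ for Gaussians (Th. 3) |
| One known shape $f\in\mathcal U$ | $\omega_f(n)$ (Th. 2) | $\omega_f(n)$ for every $f$ (Th. 3) |
| One unknown shape $f\in\mathcal U$ | $\Lambda\,\omega_f(n)$ (Th. 2) | $\Lambda\,\omega_f(n)$ for some $f$ (Th. 3, 4) |

*Table 1: Regret divided by the oracle cost, in the worst case over variances, with $n=T/G$. Constants and logarithms are omitted. Section 2 defines the classes and the modulus $\omega_f$.*

Section 2 fixes the model and Section 3 builds the estimators. Sections 4 and 5 state the upper and lower bounds, and Section 6 explains the exponent. Full proofs are in the appendices.

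## 2 PROBLEM SETUP AND PRELIMINARIES

**Notation.** Let $G\ge2$, $n=T/G\ge1$ and $L=\log T$. The Hellinger distance is $h(f,q)=\|\sqrt f-\sqrt q\|_2$. It satisfies $\mathrm{TV}\le h$ and $h^2(f,q)\le\|f-q\|_1$.

We identify $g=(a,b)$ with the map $x\mapsto e^ax+b$. If $Z$ has density $f$, then $f_g=f_{a,b}$ denotes the density of $e^aZ+b$. Applying the same map to two densities preserves $h$.

Constants $c,C>0$ may change between occurrences. They depend only on the class parameter $p$ or $B$ defined below, as does the meaning of "large $T$".

**Problem Setup.** A *shape* is a law with mean zero and variance one. Each pull of arm $i$ returns $\mu_i+\sigma_iZ$, where $\sigma_i>0$ and $Z$ is a fresh draw from a shape common to all arms. A policy $\pi$, possibly randomized, makes $T$ pulls, of which $N_i$ go to arm $i$. Put $\Sigma=(\sigma_1,\dots,\sigma_G)$ and $w_i=\sigma_i^2/\|\Sigma\|_2^2$.

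**Objective.** We use the regret of [PK] and its normalized form:
$$\mathrm{Reg}=\max_i\frac{\sigma_i^2}{N_i}-\frac{\|\Sigma\|_2^2}{T},\qquad \rho=\frac{T\,\mathrm{Reg}}{\|\Sigma\|_2^2}=\max_i\frac{w_iT}{N_i}-1\ge0.$$
For a shape $f$, define
$$R(\pi,f)=\sup_{(\mu_i,\sigma_i)_{i\le G}}\mathbb E[\rho],\qquad R^*(f)=\inf_\pi R(\pi,f).$$
Thus $R^*(f)$ is the optimal normalized regret when $f$ is known.

**Distributional Assumptions.** Write $Q_F$ for the quantile function of a distribution function $F$.

**Definition 1 (Spread).** *For $0<p\le1/4$, a shape $F$ is $p$-spread if $Q_F(1-p)-Q_F(p)\ge p$.*

A $(k,C_k)$-hypercontractive shape, meaning one with $\|Z\|_k\le C_k$ for some $k>2$, is $p$-spread with $p=\frac18(4C_k^2)^{-k/(k-2)}$. Otherwise two independent copies would satisfy $\Pr(|Z-Z'|>1)\le4p$, and Hölder's inequality would give
$$2=\mathbb E(Z-Z')^2\le1+4C_k^2(4p)^{1-2/k}<2.$$

**Definition 2 (Symmetric unimodal shapes).** *Fix $B\ge2$. The class $\mathcal U$ consists of the shapes with an even density $f\le B$ that is nonincreasing on $[0,\infty)$.*

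No moment above the second is required. Every member of $\mathcal U$ is $p$-spread with $p=1/(2B)$.

**Definition 3 (Scale modulus).** *For a density $f$ and real $m\ge1$, let*
$$\omega_f(m)=\min\Big\{1,\ \sup\{|a|: h^2(f,f_{a,b})\le1/m\text{ for some }b\}\Big\}.$$

This is the Hellinger modulus of Donoho and Liu [1991] for the log-scale, with location as a nuisance parameter. It has order $m^{-1/2}$ for Gaussian and Student shapes, and order $1/m$ for the uniform shape. Conjugating an affine map preserves its scale factor, so $\omega_{f_g}=\omega_f$.

## 3 SCALE ESTIMATORS

We need the numbers $\log\sigma_i$ only up to a common additive constant. The proofs for this section are in Appendix A. Our first estimator is based on an averaged interquantile range,
$$\tau(H)=\int_{p/2}^{p}\big(Q_H(1-u)-Q_H(u)\big)\,du.$$

**Lemma 1.** *Let $F$ be $p$-spread. If $\delta=\sup_x|H(x)-F(x)|\le c$, then $|\log(\tau(H)/\tau(F))|\le C\delta$. If $\hat F$ is the empirical distribution of $m\ge CL$ rewards of arm $i$, then with probability at least $1-2T^{-4}$,*
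$$|\log\tau(\hat F)-\log\sigma_i-\log\tau(F)|\le C\sqrt{L/m}.\tag1$$

Faster rates require the structure of $\mathcal U$. The last inequality of the next lemma says that accuracy improves at most linearly with the sample size.

**Lemma 2.** *Let $f\in\mathcal U$.*

*(a) $h(f,f_{a,b})\ge c\min\{|a|,1\}$ and $h^2(f,f_{a,b})\le2|a|+2B|b|$.*

*(b) $h(f,f_{a,0})\le3h(f,f_{a,b})$.*

*(c) For $1\le m\le m'$,*
$$\frac1{2m}\le\omega_f(m)\le\frac C{\sqrt m},\qquad \omega_f(m')\le\omega_f(m)\le C\frac{m'}m\,\omega_f(m').$$

We use the following published selection theorem. It belongs to the Le Cam–Birgé theory of robust tests [Birgé, 2006], and is the finite-model case of the risk bound of Baraud and Birgé [2018].

**Proposition 1.** *Let $Y_1,\dots,Y_d$ be independent with arbitrary densities $u_1,\dots,u_d$, and let $\mathcal Q$ be a finite set of $d$-tuples of densities. There is an estimator $(\hat q_j)_{j\le d}\in\mathcal Q$, depending only on $\mathcal Q$ and the data, such that for every $x\ge1$, with probability at least $1-e^{-x}$,*
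$$\sum_jh^2(u_j,\hat q_j)\le C\Big(\min_{q\in\mathcal Q}\sum_jh^2(u_j,q_j)+\log|\mathcal Q|+x\Big).$$
*The constant $C$ is universal.*

In the next two lemmas, $f\in\mathcal U$, $T$ is large and $T\ge GL^7$. Set
$$M_0=\Big\lfloor\frac{T}{L^2(T^{1/3}+G)}\Big\rfloor,\qquad\text{so that } L^4\le M_0\le n.$$
Pooling all arms yields an approximation to the shape, which we call a *template*.

**Lemma 3 (Template).** *Suppose arm $i$ supplies $t_i\ge3$ rewards, where the $t_i$ are fixed and $T/16\le\sum_i(t_i-2)\le T$. There is an estimator $q\in\mathcal U$ such that, with probability at least $1-CT^{-3}$, some affine map $g_*$ satisfies $h^2(f,q_{g_*})\le C_0/M_0$. Here $C_0$ depends only on $B$.*

A scale estimator built from a template may be biased. We construct one whose error has exactly the same law on every arm.

**Lemma 4 (Block estimator).** *For $q\in\mathcal U$ and an integer $L^4\le m\le T$, there is a statistic $\ell_{q,m}$ of $m$ rewards from one arm with the following properties.*

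*(a) The law of $W=\ell_{q,m}-\log\sigma_i$ does not depend on $(\mu_i,\sigma_i)$.*

*(b) If $h^2(f,q_{g_*})\le C_0/m$ for some $g_*=(a_*,b_*)$, then $|W-a_*|\le C_1L\,\omega_q(m)$ with probability at least $1-CT^{-4}$. Here $C_1$ depends only on $B$.*

## 4 ALGORITHMS

We keep the three phases of [PK, Algorithm 2], a pattern that also appears in triple sampling [Hall, 1981], and change the estimators.

> **Algorithm 1.** Input: $G$, $T$, and an integer $m_0\ge3$ with $6Gm_0\le T$.
>
> 1. **Explore.** Pull each arm $m_0$ times. Let $\tilde\tau_i$ be the value of $\tau$ at its empirical distribution, and put $\tilde w_i=\tilde\tau_i^2/\sum_j\tilde\tau_j^2$.
> 2. **Refine.** Put $t_i=m_0+\lfloor\tilde w_iT/16\rfloor$ and pull arm $i$ another $2t_i$ times. From these rewards compute estimates $\hat\ell_i$ and widths $\varepsilon_i$, as specified below.
> 3. **Commit.** Let $\hat w$ be the probability vector with $\hat w_i\propto e^{2(\hat\ell_i+\varepsilon_i)}$. Bring the count of arm $i$ up to $3m_0+\lfloor(T-3Gm_0)\hat w_i\rfloor$.
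>
> Leftover pulls are assigned arbitrarily. If a step is undefined or infeasible, the entire remaining budget is assigned arbitrarily.

**Lemma 5.** *Suppose that $w_i/2\le\tilde w_i\le2w_i$ for all $i$, and that some real $\theta$ satisfies*
$$|\hat\ell_i-\log\sigma_i-\theta|\le\varepsilon_i\le1/8\quad\text{for all }i.\tag2$$
*Then $t_i\ge w_iT/32$, the commit step is feasible, and*
$$\rho\le C\Big(\frac{m_0}{n}+\sum_iw_i\varepsilon_i\Big).$$

The policy never needs to know $\theta$. The proofs for this section are in Appendix B.

### 4.1 SPREAD SHAPES

Take $m_0=\lceil CL\rceil$ with $C$ sufficiently large. Let $\hat\ell_i=\log\tau(\hat F_i)$, where $\hat F_i$ uses the first $t_i$ refinement rewards of arm $i$. Let $\varepsilon_i$ be the right side of (1) with $m=t_i$.

**Theorem 1.** *If $T\ge CGL$, then on every instance with a common $p$-spread shape, this policy satisfies*
$$\mathbb E[\mathrm{Reg}]\le C\left(\frac{\|\Sigma\|_1\|\Sigma\|_2\sqrt{\log T}}{T^{3/2}}+\frac{G\|\Sigma\|_2^2\log T}{T^2}\right).$$

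This has the form of the bound that [PK, Theorem 7] obtain from four moments. With a common shape, it holds even if every moment above the second is infinite.

### 4.2 SYMMETRIC UNIMODAL SHAPES

Take $p=1/(2B)$ and $m_0=\lceil L^4\rceil$. Split the refinement rewards of each arm into two halves of size $t_i$. Choose a template $q$ and a block length $M$ as follows.

- If $f$ is unknown, obtain $q$ from the first halves by Lemma 3, and set $M=M_0$.
- If $f$ is known, set $q=f$ and $M=\lfloor n\rfloor$.

From the second half of arm $i$, form $J_i=\lfloor t_i/m_i\rfloor$ disjoint blocks of length $m_i=\min\{t_i,M\}$. Let $\hat\ell_i$ be the average of $\ell_{q,m_i}$ over these blocks, and set
$$\varepsilon_i=3C_1L^{3/2}\,\omega_q(m_i)/\sqrt{J_i}.$$

**Theorem 2.** *Let $T$ be large and $T\ge GL^7$.*

*(a) For every $f\in\mathcal U$, we have $R^*(f)\le CL^4\omega_f(T/G)$.*

*(b) The policy $\pi$ for unknown $f$ depends only on $(B,G,T)$, and for every $f\in\mathcal U$ it satisfies*
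$$R(\pi,f)\le CL^4\max\Big\{1,\frac{T^{1/6}}{\sqrt G}\Big\}\,\omega_f(T/G).$$

## 5 LOWER BOUNDS

The proofs for this section are in Appendix C. We begin with a two-point argument in the spirit of [PK, Theorem 10], arranged to keep the dependence on $G$.

**Lemma 6.** *Let $P$ and $P'$ be laws with $h^2(P,P')\le1/n$. Suppose the standard deviation of $P'$ is $e^a$ times that of $P$, where $a>0$. Every policy has $\mathbb E[\rho]\ge\min\{a,1\}/256$ on some instance in which at most one arm has law $P'$ and the rest have law $P$.*

Applying the lemma to $f$ and $f_{a,b}$, ordered by variance, shows that Theorem 2(a) is tight up to logarithms for every shape in $\mathcal U$.

**Theorem 3 (Known shape).** *For every $f\in\mathcal U$, we have $R^*(f)\ge\omega_f(T/G)/256$.*

**Remark 1 (A second shape restores the slow rate).** Fix $2<k<4$ and let $\eta=1/(2n)$. Take
$$P=\mathcal N(0,1),\qquad P'=(1-\eta)\mathcal N(0,1)+\eta\,\mathcal N(0,\eta^{-2/k}).$$
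Both laws are $(k,3)$-hypercontractive, both have shapes in $\mathcal U$, and $h^2(P,P')\le2\eta$. The variance of $P'$ is $1-\eta+\eta^{1-2/k}$. For large $n$, Lemma 6 gives normalized regret $\Omega(n^{-(1-2/k)})$. This standard rare-outlier example shows that Theorem 1 can fail if even one arm has a different shape.

Our main lower bound concerns policies that are not told the shape.

**Theorem 4 (Unknown shape).** *Let $T$ be large and $2\le G\le T^{1/3}$. For every policy $\pi$, there is $f\in\mathcal U$ such that*
$$R(\pi,f)\ge c\sqrt{G/T}\qquad\text{and}\qquad\omega_f(T/G)\le C\,G\,T^{-2/3}.$$
*Up to rescaling, $f$ lies within a factor of two of the standard Gaussian density.*

For two arms with total variance one, the policy therefore has regret $\Omega(T^{-3/2})$ on a shape for which $\tilde O(T^{-5/3})$ is achievable. Since $R(\pi,f)\ge R^*(f)$ always holds, Theorems 2–4 give the following.

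**Corollary 1 (Price of an unknown shape).** *For large $T$ and $2\le G\le T/L^7$,*
$$\frac c{L^4}\max\Big\{1,\frac{T^{1/6}}{\sqrt G}\Big\}\ \le\ \inf_\pi\sup_{f\in\mathcal U}\frac{R(\pi,f)}{R^*(f)}\ \le\ CL^4\max\Big\{1,\frac{T^{1/6}}{\sqrt G}\Big\}.$$

## 6 PROOF SKETCH FOR THE EXPONENT

For intuition, take equal variances and ignore logarithms.

Fitting a unimodal shape costs about $T^{1/3}$ parameters, and aligning the arms costs $2G$ more. The template is therefore reliable on blocks of length $M\approx T/(T^{1/3}+G)$. One block estimates the log-scale with error $\omega_f(M)$. Its bias is the same on every arm and so does not affect the allocation. Averaging $n/M$ blocks leaves an error of
$$\omega_f(M)\sqrt{M/n}\ \lesssim\ \sqrt{n/M}\;\omega_f(n)\ \approx\ \Lambda\,\omega_f(n),$$
by Lemma 2(c).

For the converse, give the density $K\approx T^{1/3}$ small jumps at random positions. A policy that knows the positions estimates scale to accuracy $K/n$. But $T$ samples barely locate any single jump within its cell, so the posterior average of the density has bounded Fisher information. An exchangeability argument converts this into a limit of $n^{-1/2}$ on the accuracy of scale comparisons. The ratio is $\sqrt n/K\approx T^{1/6}/\sqrt G$.

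## 7 CONCLUSION

When the arms share a spread shape, the slower heavy-tailed rates of [PK] improve to the Gaussian rate. Within $\mathcal U$, the scale modulus limits any further improvement. One policy can reach that limit for all shapes, up to logarithms, exactly when $G$ is at least about $T^{1/3}$.

The factor in Corollary 1 is a worst case, and particular shapes may be cheaper to learn. We have not determined the logarithmic factors or found an efficient way to compute the template. Our proof of Lemma 2(c) uses symmetry, so asymmetric unimodal shapes also remain open.

## A SCALE ESTIMATION

### A.1 QUANTILES AND THE MODULUS

*Proof of Lemma 1.* The spread condition gives $\tau(F)\ge p^2/2$. Chebyshev's inequality gives $|Q_F|\le2/\sqrt p$ on $[p/4,1-p/4]$. If $\delta\le p/4$, then for $u\in[p/2,1-p/2]$,
$$Q_F(u-\delta)\le Q_H(u)\le Q_F(u+\delta).$$
Shifting either interval of integration by $\delta$ changes the integral of $Q_F$ by at most $4\delta/\sqrt p$. Hence $|\tau(H)-\tau(F)|\le8\delta/\sqrt p$, which proves the first claim.

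The functional $\tau$ is translation invariant and scales linearly. So (1) follows from the inequality $\Pr(\sup|\hat F_Z-F|>\delta)\le2e^{-2m\delta^2}$ [Massart, 1990], where $\hat F_Z$ is the empirical distribution of the noise and $\delta=\sqrt{2L/m}$. ∎

*Proof of Lemma 2.* (a) Apply Lemma 1 to the distribution function $H$ of $f_{a,b}$. Here $\tau(H)=e^a\tau(F)$ and $\delta\le h(f,f_{a,b})$, which gives the lower bound.

For $a\ge0$, unimodality gives $f_{a,0}\ge e^{-a}f$, so $\|f-f_{a,0}\|_1\le2a$. Negative $a$ follows by invariance. The function $f$ has total variation at most $2B$, so $\|f-f_{0,b}\|_1\le2B|b|$. Adding these two bounds gives the upper bound.

(b) Reflection gives $h(f,f_{a,-b})=h(f,f_{a,b})$. Hence
$$h(f_{a,0},f_{a,2b})=h(f_{a,-b},f_{a,b})\le2h(f,f_{a,b}).$$
The function $\sqrt{f_{a,0}}$ is a positive mixture of indicators of centered intervals. The overlap of one centered interval with a translate of another is nonincreasing in the size of the translation. Therefore $h(f_{a,0},f_{a,b})\le h(f_{a,0},f_{a,2b})$, and the triangle inequality proves (b).

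(c) Part (a) gives the first pair of inequalities, and monotonicity is immediate. For the last inequality, suppose $h^2(f,f_{a,b})\le1/m$.

If $|a|>1$, then (a) forces $m\le C$, and $\omega_f(m)\le1\le2m'\omega_f(m')$ suffices. Otherwise put $s=|a|\le1$. Parts (a) and (b) give $s\le C/\sqrt m$ and $h(f,f_{s,0})\le3/\sqrt m$.

Let $\psi=\sqrt f$, and for $t\ge0$ let $D(t)=\int(\psi(x)-\psi(e^tx))^2dx$. Since $h(f,f_{t,0})=\|\psi-e^{t/2}\psi(e^t\cdot)\|_2$,
$$\big|h(f,f_{t,0})-\sqrt{D(t)}\big|\le1-e^{-t/2}\le t/2.$$
For an integer $j\ge1$, write $\psi(x)-\psi(e^sx)$ as the sum of the increments $\psi(e^{ls/j}x)-\psi(e^{(l+1)s/j}x)$, $0\le l<j$. These are nonnegative, so the square of their sum is at least the sum of their squares. Thus
$$D(s)\ge\sum_{l<j}e^{-ls/j}D(s/j)\ge\frac je\,D(s/j).$$
It follows that
$$h(f,f_{s/j,0})\le\sqrt{\frac ej}\Big(\frac3{\sqrt m}+\frac s2\Big)+\frac s{2j}\le\frac{C'}{\sqrt{jm}}.$$
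Taking $j=\lceil C'^2m'/m\rceil$ gives $s\le j\,\omega_f(m')$. Now take the supremum over $(a,b)$. ∎

### A.2 THE TEMPLATE AND THE BLOCK ESTIMATOR

Both proofs use one normalization. Given rewards $X_j=\mu_i+\sigma_iZ_j$ for $j\le m$, set
$$Y_j=\frac{X_j-X_1}{|X_2-X_1|}=\frac{Z_j-Z_1}{|Z_2-Z_1|},\qquad3\le j\le m.$$
Conditionally on $Z_1,Z_2$, the $Y_j$ are independent with density $f_g$, where
$$g=(a,b),\qquad e^a=1/|Z_2-Z_1|,\qquad b=-e^aZ_1.$$

Call the sample *regular* if $|Z_1|,|Z_2|\le T^2$ and $|Z_2-Z_1|\ge T^{-4}$. By Chebyshev's inequality and $f\le B$, this has probability at least $1-(2+2B)T^{-4}$. A regular sample has $T^{-2}/2\le e^a\le T^4$ and $|b|\le T^6$.

Let $\Gamma=(T^{-4}\mathbb Z\cap[-T^7,T^7])^2$, so that $\log|\Gamma|\le CL$. By Lemma 2(a), every $q\in\mathcal U$ satisfies
$$\min_{g'\in\Gamma}h^2(q_{a,b},q_{g'})\le C/T\qquad\text{whenever } T^{-3}\le e^a\le T^5\text{ and }|b|\le T^7.\tag3$$

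*Proof of Lemma 3.* We first build a net of $\mathcal U$. Put $\eta=T^{-1/3}$, and modify $\sqrt f$ in three steps.

1. Set it to zero where $|x|>T$ or $\sqrt{f(x)}<1/T$. The squared $L_2$ error is at most $3/T$.
2. Round its nonzero values down to the form $T^{-1}(1+\eta)^j$, $j\ge0$. The $L_2$ error is at most $\eta$, and there are at most $CL/\eta$ levels.
3. Round the radius of each superlevel set down to a multiple of $1/T$. The function decreases pointwise, and the integral of its square drops by at most $2B/T$. This also bounds the squared $L_2$ error.

There are at most $(T^2+1)^{CL/\eta}$ possible results. For each one that occurs, choose a member of $\mathcal U$ producing it. The chosen densities form a Hellinger $C\eta$-net $\mathcal V\subset\mathcal U$ with $\log|\mathcal V|\le CL^2T^{1/3}$.

Normalize each arm's sample and condition on its first two rewards. With probability at least $1-CT^{-3}$ all samples are regular. Write $f_{g_i}$ for the density of the normalized rewards of arm $i$.

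Apply Proposition 1 to all normalized rewards, with $x=4L$. The candidates are indexed by $(q,g_1',\dots,g_G')\in\mathcal V\times\Gamma^G$, and assign density $q_{g_i'}$ to every reward of arm $i$. By (3) and the net property, the selected candidate $(q,\hat g_1,\dots,\hat g_G)$ satisfies
$$\sum_i(t_i-2)\,h^2(f_{g_i},q_{\hat g_i})\le C\big(T\eta^2+L^2T^{1/3}+GL\big)$$
with probability at least $1-T^{-4}$. Since $\sum_i(t_i-2)\ge T/16$, some $i$ has $h^2(f_{g_i},q_{\hat g_i})\le C_0/M_0$. Take $g_*=g_i^{-1}\hat g_i$. ∎

*Proof of Lemma 4.* Normalize the block. Apply Proposition 1 to the candidates under which all $Y_j$ have density $q_{g'}$, for $g'\in\Gamma$. If it selects $\hat g=(\hat a,\hat b)$, define
$$\ell_{q,m}=\log|X_2-X_1|+\hat a.$$
Then $W=\hat a-a$ is a function of $Z_1,\dots,Z_m$ alone, which proves (a).

For (b), we first check that $g_*$ is bounded. For large $T$ we have $\mathrm{TV}(f,q_{g_*})\le1/10$. Since $f$ gives mass at least $3/4$ to $[-2,2]$, the density $q_{g_*}$ gives it mass greater than $1/2$. So its center satisfies $|b_*|\le2$, and the bound $q_{g_*}\le Be^{-a_*}$ gives $e^{a_*}\le8B$. Exchanging $f$ and $q$ gives $e^{-a_*}\le8B$.

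For a regular block and large $T$, the composition $gg_*$ therefore lies in the range covered by (3). Also $h^2(f_g,q_{gg_*})\le C_0/m$. Proposition 1 with $x=4L$ now gives $h^2(f_g,q_{\hat g})\le CL/m$, except with probability $T^{-4}$. Hence $h^2(q_{gg_*},q_{\hat g})\le CL/m$.

The log-scales of $\hat g$ and $gg_*$ differ by $W-a_*$. By Lemma 2(c),
$$\min\{1,|W-a_*|\}\le\omega_q\big(m/(CL)\big)\le C_1L\,\omega_q(m).$$
The right side is at most $CL/\sqrt m\le C/L<1$, so the minimum equals $|W-a_*|$. ∎

## B ANALYSIS OF THE ALGORITHMS

*Proof of Lemma 5.* We have $t_i\ge\tilde w_iT/16\ge w_iT/32$. By (2),
$$\sigma_i^2\le e^{2(\hat\ell_i+\varepsilon_i-\theta)}\le\sigma_i^2e^{4\varepsilon_i}.$$
Therefore $\hat w_i\ge w_i/V$, where
$$V=\sum_jw_je^{4\varepsilon_j}\le1+6\sum_jw_j\varepsilon_j\le2.$$
Put $T'=T-3Gm_0\ge T/2$. Then $T'\hat w_i\ge w_iT/4\ge2\lfloor\tilde w_iT/16\rfloor$. So each target count is at least the number of pulls already made, and the targets sum to at most $T$. Finally $N_i\ge T'\hat w_i$, which gives $1+\rho\le VT/T'$ and proves the claim. ∎

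Both theorems use two further facts. First, when $m_0\ge CL$, Lemma 1 bounds every exploration error in (1) by $1/8$ with probability at least $1-2T^{-3}$. This implies $w_i/2\le\tilde w_i\le2w_i$. Second, every arm is pulled, so $\rho\le T$ always. Events of probability $CT^{-3}$ thus add at most $CT^{-2}$ to $\mathbb E[\rho]$, which the term $m_0/n$ absorbs.

*Proof of Theorem 1.* Condition on a successful exploration phase. The refinement rewards are fresh, so Lemma 1 gives (2) with $\theta=\log\tau(F)$, except with probability $2T^{-3}$. Since $t_i\ge w_iT/32$,
$$\sum_iw_i\varepsilon_i\le C\sqrt{L/T}\sum_i\sqrt{w_i}=C\sqrt{L/T}\,\frac{\|\Sigma\|_1}{\|\Sigma\|_2}.$$
Apply Lemma 5 and multiply by $\|\Sigma\|_2^2/T$. ∎

*Proof of Theorem 2.* Condition on a successful exploration phase. The counts $t_i$ satisfy the hypotheses of Lemma 3. Condition also on first halves for which
$$h^2(f,q_{g_*})\le C_0/M\quad\text{for some }g_*=(a_*,b_*).\tag4$$
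For unknown $f$ this has probability at least $1-CT^{-3}$. For known $f$ it holds trivially. In both cases $L^4\le m_i\le M\le n$, so Lemma 4 applies to every block.

*The widths are valid.* Clip the error $W$ of a block of length $M$ to the interval $a_*\pm C_1L\omega_q(M)$, and let $\theta$ be the expectation of the clipped error. By Lemma 4(a), $\theta$ is the same for every arm. There are at most $T$ blocks, so all of them obey Lemma 4(b) with probability at least $1-CT^{-3}$. On this event, clipping changes none of the errors from blocks of length $M$.

If $m_i=M$, Hoeffding's inequality places the average of the $J_i$ clipped errors within
$$C_1L\,\omega_q(M)\sqrt{8L/J_i}\le\varepsilon_i$$
of $\theta$, except with probability $2T^{-4}$. If $m_i<M$, there is a single block, and
$$|W-\theta|\le C_1L\big(\omega_q(m_i)+\omega_q(M)\big)\le\varepsilon_i.$$
Since $J_i\ge t_i/(2m_i)$, Lemma 2(c) gives $\varepsilon_i\le CL^{3/2}/\sqrt{t_i}\le CL^{-1/2}\le1/8$ for large $T$. So (2) holds with probability at least $1-CT^{-3}$.

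*The widths are small.* Using Lemma 2(c) for the arms with $t_i<M$, we get for all arms
$$\varepsilon_i\le CL^{3/2}\omega_q(M)\big(\sqrt{M/t_i}+M/t_i\big).$$
Now $t_i\ge w_iT/32$, $\sum_i\sqrt{w_i}\le\sqrt G$ and $M\le n$. Therefore
$$\sum_iw_i\varepsilon_i\le CL^{3/2}\omega_q(M)\sqrt{M/n}.\tag5$$

Put $q'=q_{g_*}$. By (4), every affine $g$ satisfies $h(f,f_g)\le h(q',q'_g)+2\sqrt{C_0/M}$. Hence
$$\omega_q(M)=\omega_{q'}(M)\le\omega_f(M/C)\le C\frac nM\,\omega_f(n).$$
Substitute this into (5), apply Lemma 5, and use $1/n\le2\omega_f(n)$:
$$\mathbb E[\rho]\le C\big(L^4+L^{3/2}\sqrt{n/M}\big)\,\omega_f(n).$$
For known $f$ we have $n/M\le2$. For unknown $f$ we have $n/M\le2L^2(1+T^{1/3}/G)$. These give (a) and (b). ∎

## C LOWER BOUNDS

We draw each arm's rewards in advance, along with the policy's random seed. On an instance with equal variances, $N_j\ge n/(1+\rho)\ge n(1-\rho)$ for every $j$. Consequently
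$$\sum_j(N_j-n)_+=\sum_j(n-N_j)_+\le T\rho.\tag6$$

### C.1 KNOWN SHAPE

*Proof of Lemma 6.* Let $s=\min\{a,1\}$, and suppose $\mathbb E[\rho]\le R$ on all the stated instances. Let $\Pr_0$ refer to the instance in which every arm has law $P$. By (6), some arm $i$ has $\mathbb E_0(N_i-n)_+\le nR$. For $\mathcal A=\{N_i\le n(1+s/4)\}$, Markov's inequality gives $\Pr_0(\mathcal A^c)\le4R/s$.

Let $\Pr_1$ refer to the instance in which arm $i$ has law $P'$. Its ideal count is
$$\frac{Te^{2a}}{G-1+e^{2a}}\ge n(1+\tanh a)\ge n(1+3s/4).$$
Thus $\rho\ge s/4$ on $\mathcal A$, and $\Pr_1(\mathcal A)\le4R/s$.

The event $\mathcal A$ depends on arm $i$ only through its first $\lfloor2n\rfloor$ rewards. The two laws of these rewards have Hellinger affinity at least $(1-\frac1{2n})^{2n}\ge1/4$. Le Cam's inequality $\int\min(u,v)\ge\frac12(\int\sqrt{uv})^2$ now yields
$$\frac1{32}\le{\Pr}_0(\mathcal A^c)+{\Pr}_1(\mathcal A)\le\frac{8R}s.\qquad∎$$

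### C.2 UNKNOWN SHAPE

Let $K=\lceil T^{1/3}\rceil$. Draw $\xi_1,\dots,\xi_K$ independently, with $\xi_j$ uniform on $I_j=[(j-\frac12)/K,\ j/K]$. Writing $\phi$ for the standard Gaussian density, define
$$S_\xi(y)=1+\frac1K\sum_{j=1}^K\mathbf 1\{y<\xi_j\},\qquad\varphi^\xi(x)=\frac{\phi(x)S_\xi(\log|x|)}{c_\xi},$$
where $c_\xi\in[1,2]$ is the normalizing constant.

This density is symmetric and unimodal, and $\phi/2\le\varphi^\xi\le2\phi$. Its variance is at most $2$, so its standardization $f^\xi$ is bounded by $2\sqrt2\,\phi(0)<2$ and belongs to $\mathcal U$.

If $X\sim\varphi^\xi$, then the sign of $X$ is an independent fair coin, and $\log|X|$ has density
$$r_\xi=rS_\xi/c_\xi,\qquad r(y)=2e^y\phi(e^y).$$
Rescaling $X$ translates this density. We use that $r\le1/2$, that $r$ decreases on $[0,\infty)$, and that $\int r'^2/r=2$.

**Lemma 7.** *For large $n$ and every $\xi$, we have $\omega_{f^\xi}(n)\le CK/n$.*

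*Proof.* Suppose $h^2(f^\xi,f^\xi_{a,b})\le1/n$, and put $s=|a|$. Lemma 2 gives $s^2\le C/n$ and $h^2(r_\xi,r_\xi(\cdot-s))\le9/n$. If $s>1/(2K)$, then $s\le2Ks^2\le CK/n$.

Otherwise the intervals $(\xi_j,\xi_j+s)$ are disjoint and lie in $[0,2]$, where $r_\xi\ge c$. On each of them, $y-s\ge0$ and a jump lies between $y-s$ and $y$. Hence $r_\xi(y-s)/r_\xi(y)\ge1+1/(2K)$ there. Integrating over these intervals gives $9/n\ge c\cdot Ks\cdot K^{-2}$. ∎

The next lemma says that, after averaging over $\xi$, the jumps give no advantage in order of magnitude for comparing scales.

**Lemma 8.** *For $2\le d\le2T$, let $U(y)=\mathbb E_\xi\prod_{l=1}^dr_\xi(y_l)$. If $v\in\mathbb R^d$ satisfies $\sum_lv_l=0$, then*
$$h\big(U,U(\cdot-v)\big)\le C\|v\|_2.$$

*Proof.* Moving one coordinate by $\delta$ changes $\prod_lS_\xi(y_l)$ only if some $\xi_j$ is crossed, which has probability at most $2K\delta$. So $U$ is locally Lipschitz. It is also positive, so $\sqrt U$ is locally Lipschitz. We first bound $\alpha=\|\partial_1\sqrt U\|_2^2$.

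*Step 1: one coordinate.* Under $U$, the conditional density of $y_1$ given $y_2,\dots,y_d$ is $r\bar S$, where
$$\bar S(y)=\mathbb E\big[S_\xi(y)/c_\xi\mid y_2,\dots,y_d\big]\in[1/2,2].$$
Let $\nu_j$ be the posterior density of $\xi_j$ given the same coordinates. Since $c_\xi\ge1$, we have $|\bar S'|\le K^{-1}\sum_j\nu_j$ almost everywhere. The $\nu_j$ have disjoint supports. Thus
$$4\alpha=\mathbb E\int\frac{((r\bar S)')^2}{r\bar S}\le\mathbb E\int\Big(\frac{2r'^2\bar S}{r}+\frac{2r\bar S'^2}{\bar S}\Big)\le8+\frac2{K^2}\sum_j\mathbb E\int\nu_j^2.\tag7$$

*Step 2: each jump stays uncertain.* By Jensen's inequality, conditioning also on the other $\xi_l$ can only increase $\mathbb E\int\nu_j^2$. Fix their values. Write $r_s$ for the density $r_\xi$ when $\xi_j=s$, and $U_s$ for its $(d-1)$-fold product.

Let $s,s'$ be independent and uniform on $I_j$. The posterior density at $s$ is now $2KU_s/\mathbb E_{s'}U_{s'}$. Its expected squared $L_2$ norm is
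$$2K\,\mathbb E_s\int\frac{U_s^2}{\mathbb E_{s'}U_{s'}}\le2K\,\mathbb E_{s,s'}\int\frac{U_s^2}{U_{s'}}=2K\,\mathbb E_{s,s'}\big(1+\chi^2(r_s\|r_{s'})\big)^{d-1}.$$

Moving $\xi_j$ changes $S_\xi$ only on $I_j$, and by at most $1/K$. It changes $c_\xi$ by at most $K^{-2}$. So $|r_s/r_{s'}-1|$ is at most $3/K$ on $I_j$ and at most $K^{-2}$ elsewhere. The interval $I_j$ has mass at most $1/(2K)$ under $r_{s'}$. Therefore $\chi^2(r_s\|r_{s'})\le6K^{-3}$.

Since $d\le2K^3$, we obtain $\mathbb E\int\nu_j^2\le2Ke^{12}$. By (7), $\alpha\le C$.

*Step 3: exchangeability.* The function $U$ is symmetric in its coordinates. So the Gram matrix of the functions $\partial_l\sqrt U$ has every diagonal entry equal to $\alpha$ and every other entry equal to one number $\gamma$. Cauchy–Schwarz gives $|\gamma|\le\alpha$. The function $\sqrt U$ lies in the Sobolev space $H^1(\mathbb R^d)$, so
$$h^2\big(U,U(\cdot-v)\big)\le\Big\|\sum_lv_l\,\partial_l\sqrt U\Big\|_2^2=(\alpha-\gamma)\|v\|_2^2+\gamma\Big(\sum_lv_l\Big)^2\le2\alpha\|v\|_2^2.\qquad∎$$

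*Proof of Theorem 4.* Let $R=\sup_\xi R(\pi,f^\xi)$, which we may assume finite. Let $a=c_0/\sqrt n$ for a small constant $0<c_0\le1/2$.

Under $\Pr_0$, draw $\xi$ and give every arm the density $\varphi^\xi$. By (6), some arm $i$ has $\mathbb E_0(N_i-n)_+\le nR$. Define
$$\mathcal A=\{N_i\le n(1+a)\}\cap\{N_j\le2n\text{ for all }j\}.$$
If some $N_j$ exceeds $2n$, then (6) gives $\rho>1/G$. Markov's inequality therefore yields
$${\Pr}_0(\mathcal A^c)\le R/a+GR.$$

Under $\Pr_1$, draw $\xi$ in the same way, but multiply arm $i$ by $e^a$ and one other arm by $e^{-a}$. The arms still share the shape $f^\xi$. The ideal count of arm $i$ is now
$$\frac{Te^{2a}}{G-2+2\cosh2a}\ge n(1+\tanh2a)\ge n(1+3a/2).$$
On $\mathcal A$ we have $\rho\ge a/3$, so $\Pr_1(\mathcal A)\le3R/a$.

The event $\mathcal A$ is determined by the seed and the first $m=\lfloor2n\rfloor$ rewards of each arm. Under both measures, the signs of these rewards are fair coins independent of the magnitudes. The log-magnitudes have density $U$ under $\Pr_0$ and density $U(\cdot-v)$ under $\Pr_1$, with $d=Gm\le2T$. The vector $v$ has $m$ entries equal to $a$, $m$ entries equal to $-a$, and all others zero.

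By Lemma 8, the total variation distance between these laws is at most $Ca\sqrt{2m}$. This is at most $1/2$ when $c_0$ is small. Hence
$$\frac12\le{\Pr}_0(\mathcal A^c)+{\Pr}_1(\mathcal A)\le R\Big(\frac4a+G\Big).$$
The condition $G\le T^{1/3}$ is equivalent to $G\le\sqrt n$, so $R\ge c/\sqrt n$. After halving $c$, some $\xi$ satisfies $R(\pi,f^\xi)\ge c\sqrt{G/T}$. For this $\xi$, Lemma 7 gives $\omega_{f^\xi}(n)\le CK/n\le CGT^{-2/3}$. ∎
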